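\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\title{A quadratic lower bound for the path of weighted $\ell_1$-norm projection with sum constraint}
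\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the projection operator for weighted $\ell_1$-norm regularization with a sum constraint can pass through $n^2-2n+4$ linear pieces as the regularization parameter varies, and never through more than $n^2$. Two distinct weights suffice to produce $\Omega(n^2)$ pieces, and to make tuning the parameter as hard as 3SUM. With any fixed number $m$ of equality constraints, the worst case is $\Theta(n^{m+1})$ pieces.
\end{abstract}

\section{The problem}

Given $\y\in\bbR^n$ and weights\footnote{Our bounds in Theorems~\ref{t:main} and~\ref{t:many} also cover zero weights. The solution is continuous in $\dd$, so a small enough perturbation of $\dd$ cannot reduce the number of pieces.} $d_1,\dots,d_n>0$, let $\x(\lambda)$ be the unique solution of
\begin{align} \label{e:proj}
\min_{\x} & \quad \frac{1}{2} \norm{\x-\y}^2 + \lambda\sum_{i=1}^n d_i \abs{x_i}, \\
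\text{s.t.} & \quad \x^\top \1=1. \nonumber
\end{align}
The \emph{path} $\lambda\mapsto\x(\lambda)$ is piecewise linear. A \emph{breakpoint} is a value $\lambda>0$ having no neighborhood on which the path is affine. The breakpoints cut $(0,\infty)$ into \emph{pieces}.

\citet{Wang15a} computes $\x(\lambda)$ for one value of $\lambda$ by sorting, in $\calO(n\log n)$ time. For one value, the room for improvement is already understood. Splitting each $x_i$ into its positive and negative parts gives a quadratic knapsack problem, which takes linear time \citep{Brucker84a}, even under a fixed number of equality constraints \citep{MegiddoTamir93a}. We ask whether the near-linear cost extends to all values of $\lambda$ at once.

There is reason to hope so. Without the constraint, the path has at most $n+1$ pieces, and one sort finds them all and tunes $\lambda$, as in \citet{DonohoJohnstone95a}. The same holds with the constraint if the weights are equal (Section~\ref{s:alg}). But the combination of weights and constraint, which is what distinguishes \eqref{e:proj}, makes the path quadratically long.

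\begin{thm}\label{t:main}
Let $n\ge2$. The path of \eqref{e:proj} has at most $n^2$ pieces, and for some $\y$ and $\dd$ it has at least $n^2-2n+4$.
\end{thm}

This determines the leading constant; the additive gap of $2n-4$ remains open. The example uses rapidly growing weights. The next result shows how little the weights need to differ. In particular, $d_i\in\{1,2\}$ is enough for $\Omega(n^2)$ pieces.

\begin{thm}\label{t:ratio}
Let $n\ge2$ and $0\le\epsilon\le1$. If all weights lie in $[1,1+\epsilon]$, the path has at most $2\epsilon n^2+8n$ breakpoints. Some such instance, with at most two distinct weights, has at least $\max\{n-1,\ \epsilon n^2/24-n\}$. The worst case is therefore $\Theta(n+\epsilon n^2)$, uniformly in $\epsilon$.
\end{thm}

Each further constraint costs another factor of $n$.

\begin{thm}\label{t:many}
Replace the constraint in \eqref{e:proj} by a feasible system $\A\x=\bb$ of $m\ge1$ equations, and let $n\ge4m+5$. The largest possible number $T(n,m)$ of pieces satisfies
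\begin{equation*}
\left(\frac{2n}{3(m+1)}\right)^{m+1}\le T(n,m)\le\left(\frac{2en}{m+1}\right)^{m+1}.
\end{equation*}
The lower bound holds with $\A\in\{0,\pm1\}^{m\times n}$ having at most two nonzeros per column.
\end{thm}

These lower bounds apply to every algorithm that lists the pieces. One might still hope to find the best $\lambda$ for a validation vector $\z$ without listing them. Recall that 3SUM asks, for nonempty sets $A,B,C\subseteq\{1,\dots,U\}$ of size at most $N$ with $U=N^{\calO(1)}$, whether $a+b=c$ for some $a\in A$, $b\in B$, $c\in C$.

\begin{thm}\label{t:tune}
From an instance of 3SUM one can compute, in $\calO(N\log N)$ time, vectors $\y,\dd,\z$ of length $n\le8N+1$ and a number $\theta$ such that the answer is yes if and only if $\norm{\x(\lambda)-\z}^2\le\theta$ for some $\lambda>0$. All these data are integers of size $N^{\calO(1)}$, and there are only two distinct weights.
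\end{thm}

Unlike the first three theorems, this is a reduction and not an unconditional bound. It says that any exponent achieved for tuning \eqref{e:proj} is also achieved for 3SUM. In particular, tuning in $\calO(n\log n)$ time would solve 3SUM in $\calO(N\log N)$ time. In the other direction, $\calO(n^2\log n)$ operations suffice to list the path and to tune $\lambda$.

\begin{rmk}
\citet{Wang15a} arrives at \eqref{e:proj} as the proximal step of local coordinate coding \citep{Yu_09a}. There the weights are squared distances to landmark points, so they are unequal by design. \citet{Li_25a} study the unweighted operator under one general affine constraint, for fixed $\lambda$. Path algorithms for the constrained lasso \citep{Gaines_18a,Hobson_26a} apply to \eqref{e:proj}, which becomes a constrained lasso with diagonal design after rescaling the variables.

For general designs, the lasso path can have $(3^n+1)/2$ pieces \citep{MairalYu12a}, and tuning on validation data is NP-hard \citep{Sharma26a}. Those constructions rely on the design matrix, whereas the coordinates of \eqref{e:proj} interact through a single scalar. The closest result to ours is due to \citet{Bento_18a}, who show that weights raise the path length of a different operator, the one-dimensional fused lasso, from $\calO(n)$ to $\Theta(n^2)$. We know of no earlier superlinear bound for \eqref{e:proj} or for its version with a fixed number of constraints.

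Our proof of Theorem~\ref{t:main} adds one variable at a time on a new scale, as \citet{MairalYu12a} do, and uses growing inputs of alternating sign, as \citet{Bento_18a} do. Theorem~\ref{t:many} multiplies oscillations by composition, an idea familiar from neural networks \citep{Telgarsky16a}. Theorem~\ref{t:tune} encodes a sum by three concurrent lines, following \citet{GajentaanOvermars95a}.
\end{rmk}

\section{The solution}

All four proofs start from the KKT conditions. Write $v_+=\max\{v,0\}$ and let
\begin{equation*}
S(v,\tau)=(v-\tau)_+-(-v-\tau)_+
\end{equation*}
be the soft-shrinkage function. It is odd, nondecreasing and $1$-Lipschitz in $v$, and $\abs{S(v,\tau)-v}\le\tau$. Let $\aaa_i$ be the $i$th column of $\A$. A feasible $\x$ is optimal if and only if, for some multiplier $\balpha\in\bbR^m$,
\begin{equation}\label{e:kkt}
x_i=S(y_i-\aaa_i^\top\balpha,\ \lambda d_i),\qquad i=1,\dots,n.
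\end{equation}
We first record some standard facts, in a form that needs no general position assumption.

\begin{lemma}\label{l:sign}
The path is continuous on $[0,\infty)$. A value $\lambda>0$ is a breakpoint if and only if the vector $\sign\x(\cdot)$ is not constant in any neighborhood of it. The number of pieces is at most the number of distinct sign vectors on the path.
\end{lemma}

\begin{proof}
Let $\x=\x(\lambda)$ and $\x'=\x(\lambda')$. Adding the strong convexity inequalities at the two minimizers gives
\begin{equation*}
\norm{\x-\x'}^2\le(\lambda'-\lambda)\sum_i d_i(\abs{x_i}-\abs{x_i'})\le\abs{\lambda'-\lambda}\norm{\dd}\norm{\x-\x'},
\end{equation*}
which proves continuity. For a fixed sign vector, the optimality conditions are linear equations and inequalities in $(\lambda,\x,\balpha)$, so they are preserved by convex combinations. Hence each sign vector occupies an interval of $\lambda$, on which the path is affine. This proves the last claim and the ``only if'' direction.

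Conversely, suppose the path is affine near $\lambda>0$ but its sign vector is not constant there. Then some $x_i$ crosses zero at $\lambda$ with nonzero slope. The derivative of the optimal value therefore jumps upward at $\lambda$. This is impossible, because the optimal value is a minimum of affine functions of $\lambda$ and so is concave.
\end{proof}

For the sum constraint, following \citet{Wang15a}, we put $y_i^\pm(\lambda)=y_i\pm\lambda d_i$. The multiplier $\alpha(\lambda)$ solves
\begin{equation*}
F(\lambda,\alpha)=1,\qquad\text{where}\quad F(\lambda,\alpha)=\sum_{i=1}^n S(y_i-\alpha,\ \lambda d_i).
\end{equation*}
Some $x_i$ is positive, and then $\alpha=y_i^--x_i$. So $\alpha(\lambda)$ is unique and continuous, and $\abs{\alpha(\lambda)}$ grows at most linearly in $\lambda$. Since $F$ is nonincreasing in $\alpha$,
\begin{subequations}\label{e:test}
\begin{align}
x_i(\lambda)>0 &\iff \alpha(\lambda)<y_i^-(\lambda) \iff F(\lambda,y_i^-(\lambda))<1,\\
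x_i(\lambda)<0 &\iff \alpha(\lambda)>y_i^+(\lambda) \iff F(\lambda,y_i^+(\lambda))>1.
\end{align}
\end{subequations}
By Lemma~\ref{l:sign}, the breakpoints are exactly the boundary points in $(0,\infty)$ of the $2n$ sets $\{x_i>0\}$ and $\{x_i<0\}$. At such a point $\alpha=y_i^-$ or $\alpha=y_i^+$, respectively. Our examples make the multiplier oscillate across many of these lines.

\subsection{The number of pieces}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{t:main} and~\ref{t:many}]
The right side of \eqref{e:kkt} assigns a sign vector to every point $(\lambda,\balpha)$ with $\lambda>0$. This vector is constant on each open region cut out by the $2n$ hyperplanes $\aaa_i^\top\balpha=y_i\pm\lambda d_i$. Increasing $\lambda$ slightly, with $\balpha$ fixed, moves a point off all the hyperplanes and keeps its sign vector. So every sign vector on the path belongs to an open region. The number of regions formed by $2n$ hyperplanes in $\bbR^{m+1}$ is at most
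\begin{equation*}
\sum_{k=0}^{m+1}\binom{2n}{k}\le\left(\frac{2en}{m+1}\right)^{m+1},
\end{equation*}
which gives the bound in Theorem~\ref{t:many}.

For the sum constraint we count only the sign vectors of open regions that have a positive entry. These survive small perturbations of the data, so we may assume that the $y_i$ are distinct and the $d_i$ are distinct. The lines $y_i^+$ and $y_i^-$ meet only at $\lambda=0$. For $i\ne j$, the lines $y_i+s\lambda d_i$ and $y_j+t\lambda d_j$ meet at $\lambda=(y_i-y_j)/(td_j-sd_i)$, which is positive for exactly two of the four choices of $s,t\in\{\pm1\}$. The half-plane $\lambda>0$ thus has at most $1+2n+n(n-1)=n^2+n+1$ regions.

For large $\lambda$ the intervals $[y_i^-,y_i^+]$ are strictly nested. Moving $\alpha$ upward from the innermost one visits $n+1$ regions with no positive entry. At most $n^2$ regions remain.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:main}]
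We construct by induction an instance with at least $n^2-2n+3$ breakpoints and the following property: the $y_i$ are distinct, and $\alpha(0)=(\y^\top\1-1)/n$ strictly separates one of them from the other $n-1$.

For $n=2$ take $\y=[2,0]^\top$ and $\dd=[2,1]^\top$. Then $\alpha(0)=1/2$. The sign vector runs through $(+,-)$, $(+,0)$, $(+,+)$, $(0,+)$, with breakpoints $1/3$, $1$ and $3$.

Now take an instance of size $n$, and suppose that $n-1$ of the $y_i$ lie above $\alpha(0)$. We add a coordinate with index $0$, and mark the new solution and multiplier with a tilde. Make three choices, in this order.
\begin{enumerate}
\item Choose $y_0$ so large that $\max_{i\ge1}y_i<\tilde\alpha(0)<y_0$. The new instance then has the required property.
\item Choose $\delta>0$ so small that $\x(\lambda)$ has no zero entry on $[0,\delta]$, and the $2n$ old values $y_i^\pm(\lambda)$ are distinct for each $\lambda\in(0,\delta]$. All old breakpoints then exceed $\delta$.
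\item Choose $d_0$ so large that $\abs{y_0-\alpha(\lambda)}\le\lambda d_0$ for all $\lambda\ge\delta$.
\end{enumerate}
By \eqref{e:kkt}, $\tilde\x(\lambda)=(0,\x(\lambda))$ for $\lambda\ge\delta$, so the old breakpoints survive.

Each of the $n-1$ old coordinates with $y_i>\alpha(0)$ is now negative at $\lambda=0$ and positive at $\lambda=\delta$. It contributes two breakpoints in $(0,\delta)$, one with $\tilde\alpha=y_i^+$ and one with $\tilde\alpha=y_i^-$. These $2n-2$ breakpoints are distinct by the choice of $\delta$, and an old coordinate vanishes at each of them.

The first zero $\lambda_0\in(0,\delta]$ of $\tilde x_0$ is also a breakpoint. There the other coordinates satisfy the old optimality conditions, so they equal $\x(\lambda_0)$ and none of them vanishes. Thus $\lambda_0$ is a further breakpoint, and the total is at least
\begin{equation*}
(n^2-2n+3)+(2n-1)=(n+1)^2-2(n+1)+3.
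\end{equation*}
If instead $n-1$ of the $y_i$ lie below $\alpha(0)$, choose $y_0$ so negative that $y_0<\tilde\alpha(0)<\min_{i\ge1}y_i$. Those $n-1$ coordinates then go from positive to negative, and the count is the same.
\end{proof}

\subsection{Nearly equal weights}

\begin{proof}[Proof of Theorem~\ref{t:ratio}]
For the upper bound, fix $j$ and write $f(\lambda)=F(\lambda,y_j^-(\lambda))=P(\lambda)-Q(\lambda)$, where
\begin{equation*}
P(\lambda)=\sum_i\bigl(y_i-y_j+\lambda(d_j-d_i)\bigr)_+,\qquad
Q(\lambda)=\sum_i\bigl(y_j-y_i-\lambda(d_j+d_i)\bigr)_+.
\end{equation*}
The function $P$ is convex and has slope at least $-\epsilon n$. Let $k(\lambda)$ be the number of positive terms in $Q$. It is nonincreasing, and $-Q$ has slope at least $2k(\lambda)$. So $f$ is increasing on the initial interval, possibly empty, where $k(\lambda)>\epsilon n/2$. After this interval $Q$ has at most $\epsilon n/2$ kinks, and $f$ is convex between them.

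It follows that $\{x_j>0\}=\{f<1\}$ is a union of at most $\epsilon n/2+2$ intervals. The same holds for $\{x_j<0\}$, because $-F(\lambda,y_j^+(\lambda))$ is the function $f$ for the input $-\y$. These $2n$ sets have at most $2n(\epsilon n+4)$ boundary points in total.

For the lower bound $n-1$, take $\dd=\1$ and $\y=[n^2,-1,-2,\dots,-(n-1)]^\top$. Then $\alpha(0)>0$, so $n-1$ coordinates start out negative. None is negative for large $\lambda$, since then $\alpha<\max_i y_i^-<\min_i y_i^+$. The lines $y_i^+$ are parallel and distinct, so this gives $n-1$ distinct breakpoints.

For the other lower bound, let $\epsilon>0$, $r=\lceil2/\epsilon\rceil\le3/\epsilon$ and $K=\lfloor n/(4r)\rfloor$. We may assume $K\ge2$, as otherwise the claimed bound is negative. We make the multiplier oscillate about the line $\alpha=-\lambda$. On this line, a coordinate contributes the following amount to $F$:
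\begin{equation*}
\frac2r(k-\lambda)_+\ \ \text{if }(y_i,d_i)=\left(\frac{2k}{r},\,1+\frac2r\right),\qquad
-2(k-\lambda)_+\ \ \text{if }(y_i,d_i)=(-2k,\,1),
\end{equation*}
where $k>0$. So at most $2rK\le n/2$ coordinates of these two kinds suffice to contribute
\begin{equation*}
g(\lambda)=2(K-\lambda)_++4\sum_{k=1}^{K-1}(-1)^{K-k}(k-\lambda)_+ .
\end{equation*}
This function alternates between $0$ and $2$ at $\lambda=1,\dots,K$. Number the remaining $q\ge n/2$ coordinates $1,\dots,q$, and give them $d_i=1$ and $y_i=i/n^2\in(0,1/n)$. Then $F(\lambda,-\lambda)=g(\lambda)+\rho$, where $\rho=\sum_{i\le q}y_i\in(0,1)$.

Put $\beta(\lambda)=\alpha(\lambda)+\lambda$. If $g(\lambda)=0$, then $F(\lambda,-\lambda)<1$, so $\beta(\lambda)<0$. If $g(\lambda)=2$, then $F(\lambda,-\lambda+1/n)\ge1+\rho$, because $F$ is $n$-Lipschitz in $\alpha$, and so $\beta(\lambda)>1/n$. For $i\le q$ we have $x_i>0$ exactly when $\beta<y_i$. Hence each interval $(k,k+1)$ with $1\le k<K$ contains $q$ distinct breakpoints, one with $\beta=y_i$ for each $i\le q$. The total is at least
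\begin{equation*}
q(K-1)\ge\frac n2\left(\frac{\epsilon n}{12}-2\right)=\frac{\epsilon n^2}{24}-n.\qedhere
\end{equation*}
\end{proof}

\subsection{More constraints}

We now chain the constraints so that each multiplier drives the next. One pass of $\alpha_{j-1}$ through its range will cause $q$ passes of $\alpha_j$. The coupling also acts backward, and we control this feedback with alternating signs and separated scales.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:many}]
Let $q$ be the largest even integer with $(m+1)q+1\le n$. Then $q\ge4$ and $n\le(m+1)(q+2)\le\frac32(m+1)q$. It suffices to produce $q^{m+1}$ breakpoints with $(m+1)q+1$ coordinates, since any others can be given $y_i=0$ and $\aaa_i=\0$. We consider only $\lambda\in[2q,3q]$.

\emph{The instance.} Set $D_j=2q(16q^2)^{m+1-j}$ for $1\le j\le m+1$, and $\sigma_i=(-1)^i$. Let $\e_1,\dots,\e_m$ be the standard basis of $\bbR^m$, and put $\e_{m+1}=\0$ and $\alpha_{m+1}=0$. The coordinates form $m+1$ groups, and $x_{j,i}$ denotes coordinate $i$ of group $j$.

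Let $g$ be the continuous function that equals $(-1)^kD_1$ at each integer $k\in[2q,3q]$, vanishes from $3q+1$ on, and has kinks only at $2q+1,\dots,3q+1$. Write
\begin{equation*}
g(\lambda)=\sum_{k=2q+1}^{3q+1}\gamma_k(k-\lambda)_+=\sum_{k=2q+1}^{3q+1}S(\gamma_kk,\ \lambda\abs{\gamma_k}),
\end{equation*}
where the slope jumps $\gamma_k$ are all nonzero. Group $1$ has one coordinate for each of these $q+1$ terms, with input $\gamma_kk$, weight $\abs{\gamma_k}$ and column $\e_1$. For $2\le j\le m+1$, group $j$ has $q$ coordinates, with
\begin{equation*}
y_{j,i}=\sigma_i(4i-2)D_j,\qquad d_{j,i}=\frac{D_j}{2q},\qquad \aaa_{j,i}=\e_j+\sigma_i\e_{j-1},\qquad i=1,\dots,q.
\end{equation*}
Their common threshold $\tau_j=\lambda D_j/(2q)$ lies in $[D_j,\frac32D_j]$. Finally, $b_1=0$ and $b_j=(2q-1)D_j$ for $2\le j\le m$. The matrix has rank $m$, so the constraints are feasible.

\emph{The multipliers are continuous.} For $j\ge2$, coordinates $(j,1)$ and $(j,3)$ have the same column, and their inputs differ by $8D_j>2\tau_j$. So at each $\lambda$ one of them is nonzero, and it stays nonzero nearby. By \eqref{e:kkt} it determines $\alpha_j-\alpha_{j-1}$ as a continuous function of $\lambda$. Since $\alpha_{m+1}=0$, every $\alpha_j$ is unique and continuous.

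\emph{The feedback is small.} For $1\le j\le m$, let $h_j$ be the sum of the right sides of \eqref{e:kkt} over group $j$, with $\alpha_j$ replaced by $0$. Thus $h_1=g(\lambda)$, and
\begin{equation*}
h_j=\sum_{i=1}^q\sigma_i\,S\bigl((4i-2)D_j-\alpha_{j-1},\ \tau_j\bigr)\qquad\text{for }j\ge2.
\end{equation*}
Since $S$ is nondecreasing and $1$-Lipschitz, $\sum_ix_{j,i}=h_j-\eta_j\alpha_j$ for some $\eta_j\in[0,q+1]$. In the next group, $x_{j+1,i}$ differs from $-\sigma_i\alpha_j-\alpha_{j+1}$ by at most $\abs{y_{j+1,i}}+\tau_{j+1}\le4qD_{j+1}$. As $\sum_i\sigma_i=0$, the multiplier $\alpha_{j+1}$ cancels from the signed sum:
\begin{equation*}
\sum_i\sigma_ix_{j+1,i}=-q\alpha_j+r_j,\qquad\abs{r_j}\le4q^2D_{j+1}=D_j/4.
\end{equation*}
Constraint $j$ reads $\sum_ix_{j,i}+\sum_i\sigma_ix_{j+1,i}=b_j$, so $(q+\eta_j)\alpha_j=h_j-b_j+r_j$. Using $q+\eta_j\le3q$ and $D_j/(4q)=4qD_{j+1}$, we obtain
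\begin{equation}\label{e:drive}
h_j-b_j\ge D_j\ \Longrightarrow\ \alpha_j\ge4qD_{j+1},\qquad\quad
h_j-b_j\le-D_j\ \Longrightarrow\ \alpha_j\le0.
\end{equation}

\emph{The oscillations multiply.} Call a closed interval of $\lambda$ a \emph{$j$-sweep} if $\alpha_j\le0$ at one end and $\alpha_j\ge4qD_{j+1}$ at the other. By \eqref{e:drive}, the $q$ intervals $[k,k+1]$ with $2q\le k<3q$ are $1$-sweeps.

Let $2\le j\le m$. By continuity, a $(j-1)$-sweep contains a monotone sequence of points at which $\alpha_{j-1}=4kD_j$ for $k=0,\dots,q$. At the point with index $k$, the first argument of each term of $h_j$ has absolute value at least $2D_j>\tau_j$, and it is positive exactly for $i>k$. Therefore
\begin{equation*}
h_j=\sum_{i=1}^q\sigma_i(4i-2-4k)D_j-\tau_j\Bigl(\sum_{i>k}\sigma_i-\sum_{i\le k}\sigma_i\Bigr)
=\begin{cases}2qD_j,&k\text{ even},\\ 2qD_j-2\tau_j,&k\text{ odd}.\end{cases}
\end{equation*}
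So $h_j-b_j=D_j$ for even $k$, and $h_j-b_j\le-D_j$ for odd $k$. By \eqref{e:drive}, the $q$ intervals between consecutive points are $j$-sweeps. By induction there are $q^m$ $m$-sweeps with disjoint interiors.

Each $m$-sweep contains a monotone sequence of points at which $\alpha_m=2kD_{m+1}$ for $k=0,\dots,2q$. In a neighborhood of such a point, group $m+1$ has no zero coordinate if $k$ is even, and exactly one if $k$ is odd. By Lemma~\ref{l:sign} there is a breakpoint strictly between any two consecutive points. This gives $2q^{m+1}$ breakpoints.
\end{proof}

\subsection{Tuning the parameter}

We return to the sum constraint. In the $(\lambda,\alpha)$ plane, the elements of $A$ will be lines of slope $-1$, those of $B$ lines of slope $+1$, and those of $C$ nearly vertical parts of the curve $\alpha(\lambda)$.

\begin{proof}[Proof of Theorem~\ref{t:tune}]
We first build $\y$, $\dd$ and a vector $\w$ such that $\w^\top\x(\lambda)$ reaches $3/2$ in a yes instance and never exceeds $1$ in a no instance. Let $n=3\abs{A}+3\abs{B}+2\abs{C}+1$ and $M=88nU$.

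For $a\in A$ let $u_a=8(U+a)$. Create three coordinates of weight $1$, with inputs $u_a-1,u_a,u_a+1$ and with entries $1,-2,1$ in $\w$. For $b\in B$ do the same with $v_b=-8(U+b)$ and entries $-1,2,-1$.

For $c\in C$ let $\lambda_c=4(2U+c)$, and put $L=16U+1$. Define a continuous function $g$ as follows. On $(0,L]$, $\abs{g(\lambda)}$ is the distance to the nearest $\lambda_c$, and $g$ changes sign at each $\lambda_c$. After $L$ it returns to zero with slope $\pm1$, and then stays at zero. This function has $\abs{C}$ slope jumps of size $2$ and one of size $1$, all at integers. So it is a sum of $2\abs{C}+1$ terms $\pm(t-\lambda)_+$, which we find by sorting $C$. For each term create a coordinate with input $\pm Mt$, weight $M$ and entry $0$ in $\w$. At $\alpha=0$ these coordinates contribute $Mg(\lambda)$ to $F$.

The inputs of weight $1$ have absolute value at most $16U+1$. For $\abs{\alpha}\le4U$ we therefore have
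\begin{equation*}
\abs{F(\lambda,\alpha)-Mg(\lambda)}\le4nU+n(16U+1)\le21nU.
\end{equation*}
Since $M/4=22nU$, it follows that
\begin{equation}\label{e:steep}
g(\lambda)\ge\tfrac14\ \Longrightarrow\ \alpha(\lambda)>4U,\qquad\quad
g(\lambda)\le-\tfrac14\ \Longrightarrow\ \alpha(\lambda)<-4U.
\end{equation}
Let $H(t)=(1-\abs{t})_+=(t-1)_+-2t_++(t+1)_+$. By \eqref{e:kkt}, with $\alpha=\alpha(\lambda)$,
\begin{equation}\label{e:score}
\w^\top\x(\lambda)=\sum_aH(u_a-\alpha-\lambda)+\sum_bH(v_b-\alpha+\lambda)-\sum_aH(u_a-\alpha+\lambda)-\sum_bH(v_b-\alpha-\lambda).
\end{equation}
Each of the four sums lies in $[0,1]$, because its centers are at least $8$ apart. The last two vanish when $\abs{\alpha}\le4U$.

Suppose $a+b=c$. The values of $g$ at $\lambda_c\pm\frac14$ are $\frac14$ and $-\frac14$ in some order. By \eqref{e:steep} and continuity, $\alpha(\lambda)=4(a-b)$ for some $\lambda$ within $\frac14$ of $\lambda_c$. There $u_a-\alpha=\lambda_c$ and $v_b-\alpha=-\lambda_c$, so $\w^\top\x(\lambda)\ge2H(\lambda-\lambda_c)\ge3/2$.

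Conversely, suppose $\w^\top\x(\lambda)>1$. Then the first two sums in \eqref{e:score} are both positive, so $\abs{\alpha+\lambda-u_a}<1$ and $\abs{\alpha-\lambda-v_b}<1$ for some $a$ and $b$. Hence
\begin{equation*}
\abs{\alpha-4(a-b)}<1,\qquad\abs{\lambda-4(2U+a+b)}<1.
\end{equation*}
In particular $\abs{\alpha}\le4U$ and $\lambda<L$. By \eqref{e:steep}, $\abs{\lambda-\lambda_c}<\frac14$ for some $c\in C$. Then $4\abs{a+b-c}<\frac54$, so $a+b=c$.

It remains to turn the linear score into a distance. If $\alpha\ge0$, the positive entries of $\x$ sum to at most $\norm{\y}_1$. If $\alpha\le0$, the same holds for the absolute values of the negative entries. As $\x^\top\1=1$, in both cases $\norm{\x}^2\le Y$, where $Y=(2\norm{\y}_1+1)^2$. Take $\z=2Y\w$. Then
\begin{equation*}
\norm{\x(\lambda)-\z}^2-\norm{\z}^2=\norm{\x(\lambda)}^2-4Y\w^\top\x(\lambda).
\end{equation*}
This is at most $-5Y$ for some $\lambda$ in a yes instance, and at least $-4Y$ for all $\lambda$ in a no instance. We set $\theta=\norm{\z}^2-5Y$.
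\end{proof}

\subsection{Computing the path}\label{s:alg}

On a piece with sign vector $(s_1,\dots,s_n)$, the sum constraint gives
\begin{equation}\label{e:alpha}
\alpha(\lambda)=\frac{\sum_i\abs{s_i}y_i-\lambda\sum_is_id_i-1}{\sum_i\abs{s_i}}.
\end{equation}
If all weights equal $d$, then $\abs{\alpha'}\le d$, so $\abs{y_i-\alpha}-\lambda d$ is nonincreasing and a zero coordinate stays zero. The zero coordinates form a growing block in the sorted order of $\y$. There are then at most $n$ pieces, and they are found in linear time after sorting.

For general weights, \eqref{e:test} lets us find the sign history of each coordinate separately. Each of the $2n$ functions $F(\lambda,y_j^\pm(\lambda))$ is piecewise linear with at most $2n$ kinks, so Algorithm~\ref{alg:path} takes $\calO(n^2\log n)$ operations. By Theorem~\ref{t:main}, no algorithm that lists the pieces can save more than the logarithmic factor. On each piece, $\norm{\x(\lambda)-\z}^2$ is a quadratic in $\lambda$ whose coefficients come from a constant number of further running sums. The same scan therefore also tunes $\lambda$.

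\begin{algorithm}[ht]
  \caption{Listing the path of \eqref{e:proj}.}
  \label{alg:path}\small
  \renewcommand{\algorithmicrequire}{\textbf{Input:}}
  \renewcommand{\algorithmicensure}{\textbf{Output:}}
  \begin{algorithmic}
    \REQUIRE $\y\in\bbR^n$ and positive weights $\dd$.
    \FOR{$j=1,\dots,n$}
    \STATE Sort and scan the kinks of $F(\lambda,y_j^-(\lambda))$ to list the intervals where it is below $1$. \hfill\textsf{\% Here $x_j>0$.}
    \STATE Sort and scan the kinks of $F(\lambda,y_j^+(\lambda))$ to list the intervals where it is above $1$. \hfill\textsf{\% Here $x_j<0$.}
    \ENDFOR
    \STATE Sort the $\calO(n^2)$ endpoints of these intervals.
    \STATE Scan the endpoints, updating the sign vector and the three sums in \eqref{e:alpha}.
    \ENSURE The breakpoints, and $\alpha(\lambda)$ on each piece. Equation \eqref{e:kkt} then gives any entry of $\x(\lambda)$.
  \end{algorithmic}
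\end{algorithm}

\end{document}
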